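# Rethinking Cross-Prompt Annotation: Distribution-Free Learning of Approximately Low-Rank Rewards from One Round of Splices

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for preference-based reward models usually take a good embedding as given and set aside the cost of training. We remove both assumptions by changing what is annotated. A *splice* joins the beginning of one sampled text to the end of another. We request one non-adaptive batch of comparisons on splices and score a new text by solving one least-squares problem.

Under every text distribution, the error is controlled by the singular values of the target, viewed as a prefix-by-suffix matrix. Learning takes polynomial time if, at every cut, their $p$-th powers have polynomially bounded sum for a fixed $p<1$. This threshold is sharp: at $p=1$, exponentially many queries can be necessary, even if they are exact and adaptive.

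With any annotator whose answers depend on the texts only through their rewards, we learn the win rate of every finite-state reward. With Bradley-Terry annotators and bounded rewards, we learn tree ensembles, one-hidden-layer networks and single multi-head attention layers, of polynomial size and weights, directly from tokens. Annotators must follow the same model on splices as on natural texts. If only natural texts are annotated, finite-state rewards cannot be learned in polynomial time under any pairing, unless RSA can be inverted.

## 1 Introduction

A reward model turns pairwise preferences into a score for selecting the outputs of a language model. Sun, Shen and Ton (2024) examined the foundations of this practice. They bounded the risk of neural Bradley-Terry (BT) regression, proposed *order consistency* as the objective and a win/lose classifier as an alternative model, and argued for comparing responses across prompts.

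Their risk bound assumes that the reward is a smooth function of a known embedding, and that training nearly reaches a global optimum. It therefore does not say which annotations allow a reward to be learned efficiently from the text itself. We organize the paper around three questions.

- **Question 1: *Without a known embedding, does some way of pairing natural texts make reward modeling tractable?*** Section 2 shows that, under a standard cryptographic assumption, none does in general. It then introduces the structure that replaces the embedding.
- **Question 2: *What is gained by exchanging parts of texts across prompts before comparing them?*** Section 3 gives a polynomial-time learner that needs one round of annotation and no assumption on the text distribution.
- **Question 3: *How much structure must the reward have?*** Section 4 shows that the exponent in our spectral condition is optimal.

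Our contributions are the following.

1. **Algorithmically**, we bound the error for every bounded target and every distribution by a single spectral quantity (Theorems 4 and 5). No smallest singular value appears, and the policy is accessed only through independent samples.
2. **For learning theory**, we obtain distribution-free polynomial-time learners with non-adaptive queries for automata, decision trees, and one-hidden-layer ReLU networks with bounded inputs and polynomial weights (Corollary 7). To our knowledge, these are the first such learners.
3. **For limits**, we locate the threshold at Schatten exponent $1$, and show that our amplification of rank-$D$ approximation error by $\sqrt D$ is unavoidable (Theorem 8).

## 2 Rethinking the Known Embedding in Reward Modeling

### 2.1 Natural Texts Are Not Enough

A *text* is a prompt followed by a response, padded to a string $z\in\Sigma^L$ over a vocabulary of size $V$. Texts are drawn from an arbitrary unknown distribution $Q$, and those in its support are *natural*. Given a pair $(z,z')$, an annotator returns $h\in\{\pm1\}$, independently across requests. The annotation model of Sun et al., with ties answered by a fair coin, reads
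$$\mathbb E[h\mid z,z']=G\big(r(z)-r(z')\big),\qquad G\text{ odd and nondecreasing}.\tag{1}$$
Here $r$ is the reward. The BT model is the case $G(u)=\tanh(u/2)$.

The *best-of-$N$ regret* of a score is the expected shortfall of the highest-scored of $N$ independent responses to a prompt, relative to the best of them. A reward is *$S$-state* if it is a function of the final state of an automaton that reads $z$ and has at most $S$ states at each position.

Call a learner *natural* if it can draw texts from $Q$, resample the continuation of any prefix of a text it has drawn, and read the exact reward of any drawn text. It can then simulate every same-prompt or cross-prompt design, with arbitrary repetition and adaptivity.

**Proposition 1 (Hardness on natural texts).** *Unless RSA can be inverted in probabilistic polynomial time, no natural learner runs in time $\mathrm{poly}(L,S,1/\varepsilon)$ and outputs a polynomial-time score with expected best-of-2 regret at most $\varepsilon$, for all $Q$ on binary strings and all $S$-state rewards with values $\pm1$.*

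This follows from Kearns and Valiant (1994); see Appendix C.1.

### 2.2 Splices and Their Spectrum

For natural texts $z,z'$ and $0\le t\le L$, the *splice* at cut $t$ is
$$z\oplus_t z'=(z_1,\dots,z_t,z'_{t+1},\dots,z'_L).$$
Cutting at the end of a fixed-length prompt attaches a response written for another prompt. We use all cuts, including those inside prompts and responses. All our assumptions concern only splices, which include the natural texts.

**Definition 2 (Splice dimension).** Let $f$ be a real function on splices. Let $s_{t,1}\ge s_{t,2}\ge\cdots$ be the singular values of the operator $T_t$ on $L^2(Q)$ with kernel $f_t(z,z')=f(z\oplus_t z')$. For $\lambda>0$, put
$$d_t(\lambda)=\sum_j\frac{s_{t,j}^2}{s_{t,j}^2+\lambda},\qquad \mathcal D_f(\lambda)=\sum_{t=0}^L\big(1+d_t(\lambda)\big).$$

Our error bound will be proportional to $\sqrt\lambda\,\mathcal D_f(\lambda)$. The next result bounds $\mathcal D_f$, writing $x$ for the prefix and $y$ for the suffix at a cut.

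**Proposition 3 (Bounds on the splice dimension).** *Let $\lambda\le1$ and $D,R,H,W\ge1$. Suppose one of the following conditions holds at every cut $0<t<L$.*

1. *The kernel $f_t$ is within $\eta$ in $L^2(Q\otimes Q)$ of a kernel of rank at most $D$. Then $\mathcal D_f(\lambda)\le(L+1)(1+D+\eta^2/\lambda)$.*
2. *We have $\sum_j s_{t,j}^p\le R$, where $0<p\le1$. Then $\mathcal D_f(\lambda)\le2(L+1)R\lambda^{-p/2}$.*
3. *We have $f(x,y)=\sum_{i=1}^H\alpha_i(x)\,g_i(A_i(x),y)$, where $|\alpha_i|\le1$, $A_i(x)\in[0,1]$, and $g_i$ is $W$-Lipschitz in its first argument. Then $\mathcal D_f(\lambda)\le4(L+1)H^{4/3}W^{2/3}\lambda^{-1/3}$.*
4. *We have $f(x,y)=g(\Psi(x),y)$, where $\Psi(x)\in[0,1]^{d_0}$ and all functions $g(\cdot,y)$ lie in a fixed $\beta$-Hölder ball. Then $\mathcal D_f(\lambda)=O(L\lambda^{-d_0/(2\beta+d_0)})$, with a constant depending on the ball.*

The representations may vary with the cut, and the learner does not know them. Appendix A.3 proves the proposition and checks these examples.

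- Condition 1 holds with $\eta=0$ for finite-state rewards, tree ensembles that test individual tokens, and linear recurrent networks.
- Condition 3 holds for one-hidden-layer networks over unknown token embeddings, and for one multi-head softmax attention layer with a linear readout. The parameters $H,W$ are polynomial in $L$, $V$, the model size and the weight bound.
- Condition 4 is a Hölder model like that of Sun et al., but with an unknown embedding of the prefix.

> **Takeaway Message.** Re-pairing natural texts cannot by itself make reward learning tractable. In place of a known embedding, we measure how many directions carry the interaction between a prefix and an unrelated suffix.

## 3 Rethinking the Annotation Process: One Round of Splices

### 3.1 The Stitched Reward Model

Draw $2m$ independent texts $u^1,\dots,u^m,v^1,\dots,v^m$ from $Q$. For a target $f$ with $|f|\le B$, define the $m\times m$ tables
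$$M_t[i,j]=f(u^i\oplus_t v^j),\qquad t=0,\dots,L.$$
Annotation provides noisy versions $\widehat M_t$. Fix $\lambda>0$ and set
$$\widehat K_t=\tfrac1m\widehat M_t\widehat M_t^\top+\lambda mI.$$

To score a new text $z$, put $c_0=\mathbf 1/m$. Call $c_1,\dots,c_L\in\mathbb R^m$ *admissible* if each $c_t$ is supported on $\{i:u^i_t=z_t\}$. Find the admissible $\hat c$ minimizing
$$\widehat J(c)=\sum_{t=0}^{L-1}(c_t-c_{t+1})^\top\widehat K_t(c_t-c_{t+1})+\lambda m\|c_L\|^2,\tag{2}$$
and output
$$\hat f(z)=\tfrac1m\,\hat c_L^\top\widehat M_L\mathbf 1,\quad\text{clipped to }[-B,B].$$
Minimizing (2) amounts to solving a positive definite block-tridiagonal system, which takes $O(Lm^3)$ arithmetic operations.

The vector $c_t$ represents step $t$ of $z$ as a combination of steps that occurred in the sample. The objective asks consecutive combinations to behave alike on natural suffixes. A good solution exists because the prefixes of $z$ are typical. Every good solution predicts well because the suffixes of $z$ are typical. Neither argument needs the prefix and suffix of $z$ to be independent.

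**Theorem 4 (Risk of the stitched model).** *Let $Q$ be arbitrary, let $|f|\le B$ on splices, and let $\lambda m\ge2B^2$. Suppose that $\max_t\|\widehat M_t-M_t\|_{\rm op}\le m\sqrt\lambda$ with probability at least $1-\delta$. Then, averaging over the training data and an independent $z\sim Q$,*
$$\mathbb E\,|\hat f(z)-f(z)|\le17\sqrt{V\lambda}\;\mathcal D_f(\lambda)+2B\delta .$$

The proof is in Appendix A.1.

### 3.2 Classification and BT as Two Ways to Fill the Tables

With cross-prompt opponents, the classification approach of Sun et al. estimates the *win rate*, which we write on the scale $[-1,1]$:
$$F(z)=\mathbb E_{z'\sim Q}\,\mathbb E[h\mid z,z'].$$
Under (1), $F$ is a nondecreasing function of $r$. The BT approach estimates $r$ up to a constant. Both can be stitched.

**Theorem 5 (Learning from one round of comparisons).** *There is an absolute constant $C$ such that the following holds for every $Q$ and $m\ge3$.*

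*(a) For any annotator, compare each of the $(L+1)m^2$ splices once with a fresh text from $Q$. The stitched model satisfies*
$$\mathbb E|\widehat F(z)-F(z)|\le C\sqrt{V/m}\;\mathcal D_F(1/m).$$

*(b) Suppose the annotator follows BT and $|r|\le B$ on splices. Compare each splice $q=\lceil(1+e^{2B})\log m\rceil$ times with a fixed natural text $z^\circ$. The stitched model satisfies*
$$\mathbb E\big|\hat r(z)-\big(r(z)-r(z^\circ)\big)\big|\le C(1+\log q)\sqrt{V/m}\;\mathcal D_r(1/m).$$

All comparisons are chosen before any answer is seen. Appendix A.2 specifies the table entries and $\lambda$. Substituting Proposition 3 gives Table 1.

*Table 1: Error up to constants, and up to the factor $1+\log q$ in case (b). The structure is required of $F$ in case (a) and of $r$ in case (b).*

| Structure at every cut | Expected absolute error |
|---|---|
| Rank $D$ | $LD\sqrt{V/m}$ |
| Within $\eta\in(0,1]$ of rank $D$ | $L\sqrt{VD}\,\eta$, at $m=\lceil3D/\eta^2\rceil$ |
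| $\sum_js_{t,j}^p\le R$, with $p<1$ | $LR\sqrt V\,m^{-(1-p)/2}$ |
| $H$ Lipschitz terms | $L\sqrt V\,H^{4/3}W^{2/3}m^{-1/6}$ |
| Hölder, with $\beta>d_0/2$ | $L\sqrt V\,m^{-(2\beta-d_0)/(4\beta+2d_0)}$ |

If $r$ is $S$-state and answers depend on the texts only through their rewards, then $F$ is also $S$-state. The first row then applies with $D=S$, without knowledge of the annotator. These error bounds transfer to the objectives that matter downstream.

**Proposition 6 (Optimization and order consistency).**

*(a) If $\mathbb E|\hat f-f|\le\varepsilon$, the expected best-of-$N$ regret of $\hat f$, measured in $f$, is at most $N\varepsilon$.*

*(b) Assume (1) and $\mathbb E|\widehat F-F|\le\varepsilon$. On independent $z,z'\sim Q$, the probability that the ordering by $\widehat F$ agrees with the annotator is within $4\sqrt\varepsilon$ of the best achievable by any rule.*

### 3.3 Consequences beyond Preferences

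Theorem 4 applies to any source of labels. Below, the learner sees unlabeled samples and then submits all its queries at once. Its output need not belong to the target class.

**Corollary 7 (Distribution-free learning with non-adaptive queries).**

*(a) Under every distribution on $\Sigma^L$, $S$-state automata and $S$-leaf decision trees can be learned to expected classification error $\varepsilon$ in polynomial time, with $O(L^5S^4V^2/\varepsilon^4)$ membership queries.*

*(b) Let $f(z)=\sum_{i=1}^Ha_i\,\mathrm{ReLU}(\langle w_i,z\rangle+b_i)$, with $|a_i|,\|w_i\|_1,|b_i|\le W$. Under every distribution on $[-1,1]^L$, $f$ can be learned to expected absolute error $\varepsilon$ with $\mathrm{poly}(L,H,W,1/\varepsilon)$ time and value queries. The answers may carry independent mean-zero noise bounded by $1$.*

> **Takeaway Message.** One fixed batch of spliced comparisons and one least-squares solver cover all these reward classes, whatever policy generated the texts.

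## 4 Rethinking Low Rank: A Sharp Spectral Threshold

The third row of Table 1 becomes vacuous at $p=1$, which is the trace norm. A bounded trace norm is the usual hypothesis in matrix completion, so one might expect it to suffice here. It does not, for any method.

**Theorem 8 (Lower bound).** *Let $n\ge1$, $a\in(0,1]$ and $L=2n+1$. There are a distribution $Q$ on binary texts, with two responses per prompt, and a finite family of rewards with $|r|\le a$, such that:*

1. *At each cut, for some $J\le2^n$, there are exactly $J$ nonzero singular values, all equal to $a/J$.*
2. *Suppose a learner knows $Q$ and reads the exact rewards of at most $2^{n-1}$ adaptively chosen strings. On average over the family, its absolute error is at least $a/2$, even after the best constant shift. It also picks the worse response with probability at least $1/4$.*

Three choices of $a$ show what is tight in Table 1.

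- **The threshold.** For $a=1$, every cut has trace norm $1$. Error below $1/2$ requires $2^{\Omega(L)}$ queries.
- **The growth of the exponent.** For $p<1$ and $a=2^{-n(1-p)/p}$, every cut has $\sum_js_{t,j}^p=a^pJ^{1-p}\le1$. Error below $a/2$ requires more than $a^{-p/(1-p)}/2$ queries, while $L=O_p(\log(1/a))$. So the exponent of $1/\varepsilon$ is at least $p/(1-p)$. Our upper bound has exponent $4/(1-p)$, up to logarithmic factors.
- **The factor $\sqrt D$.** Let $a=2\sqrt D\,\eta\le1$. The squared distance to rank $D$ is $a^2(J-D)_+/J^2\le\eta^2$. Error below $\sqrt D\,\eta$ still requires $2^{\Omega(L)}$ queries.

> **Takeaway Message.** A Schatten bound with any fixed exponent below $1$ gives polynomial-time learning from noisy, non-adaptive splices. At exponent $1$, even polynomially many exact, adaptive queries are not enough.

## 5 Related Work

### 5.1 Theory of Reward Modeling

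The classification target, order consistency and cross-prompt comparison come from Sun et al. (2024). Ge, Juba and Vorobeychik (2024) study linear utilities over known features. Lee et al. (2026) compare the statistical error of pointwise and pairwise losses for finite and linear classes. Liu et al. (2024) use responses from other prompts as data augmentation against reward hacking. Hsiung, Biswas and Chaudhuri (2023) learn automata from adaptive preference and equivalence queries.

### 5.2 Learning from Prefix-Suffix Tables

Prefix-suffix tables are classical. Angluin (1987) learns automata with them, and Beimel et al. (2000) learn functions of low Hankel rank, including decision trees. These algorithms are distribution-free, but they are adaptive and rely on exact rank and exact values. Recombining pieces of observed strings is central to distributional learning of grammars (Clark and Eyraud, 2007). Spectral methods tolerate sampling noise, with bounds that depend on a smallest singular value (Hsu, Kakade and Zhang, 2012).

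The closest techniques are those of Liu and Moitra (2024) for low-rank language models and Golowich, Liu and Shetty (2025) for models of low logit rank. Both use adaptive queries, and both solve a convex program at generation time to keep errors from compounding. We borrow that idea. Our program uses only transitions observed in the sample, which is what permits a single round and a text distribution unrelated to the target.

### 5.3 Neural Networks and Misspecification

Chen, Klivans and Meka (2021) learn one-hidden-layer ReLU networks from exact queries, with error measured under a Gaussian. Daniely and Granot (2023) reconstruct such networks from exact queries under general-position assumptions. Diakonikolas et al. (2023) allow arbitrary labels under a Gaussian, in time exponential in $1/\varepsilon$. Corollary 7 allows any bounded input distribution and random noise, but not arbitrary labels.

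Amplification of approximation error by the square root of the dimension is familiar from linear bandits and reinforcement learning (Du et al., 2020; Lattimore, Szepesvári and Weisz, 2020). Lemma 9 below is a known exchangeability argument for ridge regression; see Mourtada and Rosasco (2022).

## 6 Concluding Remarks

Our results are theoretical, and we report no experiments. Splices are often incoherent, and the guarantees require the annotation model and the spectral condition to hold on them. We have not tested either on human annotators. The polynomial bounds are large, and the BT version pays a factor $e^{2B}$ in annotations. The optimal exponent for $p<1$ remains open, as does the learning of neural rewards when the link $G$ is unknown.

## Appendix A. Theory of the Stitched Reward Model

### A.1 Proof of Theorem 4

For a positive semidefinite matrix $A$ of size $k$, write
$$\varphi(A)=\operatorname{tr}A(A+\lambda I)^{-1}=k-\lambda\operatorname{tr}(A+\lambda I)^{-1}.$$
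This function is concave, is monotone in the semidefinite order, and depends only on the nonzero eigenvalues. For a $2\times2$ block matrix,
$$\varphi(A)\le\varphi(A_{11})+\varphi(A_{22}).\tag{3}$$
Indeed, the block-diagonal part of $A$ is the average of $A$ and its conjugate by $\operatorname{diag}(I,-I)$, so (3) follows from concavity.

**Lemma 9.** *Let $w_0,\dots,w_m$ be i.i.d. vectors with $\|w_i\|^2\le\lambda m$ and second moment matrix $A$. Then*
$$\mathbb E\;w_0^\top\Big(\sum_{i=1}^mw_iw_i^\top+\lambda mI\Big)^{-1}w_0\le\frac2m\varphi(A).$$

*Proof.* Call the quadratic form $X$, so that $X\le1$. Put $P=\sum_{i=0}^mw_iw_i^\top$. The Sherman–Morrison formula gives
$$w_0^\top(P+\lambda mI)^{-1}w_0=\frac X{1+X}\ge\frac X2 .$$
By exchangeability, the left side has mean $\mathbb E\varphi(P/m)/(m+1)$. By concavity, this is at most $\operatorname{tr}A((m+1)A+\lambda mI)^{-1}\le\varphi(A)/m$. ∎

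For a text $z$, define its normalized row and column at cut $t$:
$$a_t(z)=m^{-1/2}\big(f_t(z,v^j)\big)_{j\le m},\qquad b_t(z)=m^{-1/2}\big(f_t(u^i,z)\big)_{i\le m}.$$
Both have norm at most $B$. They are used only in the analysis.

**Lemma 10.** *Averaging over the sampled texts,*
$$\mathbb E\,\varphi\big(\mathbb E_z\,a_t(z)a_t(z)^\top\big)\le d_t(\lambda),\qquad \mathbb E\,\varphi\big(\mathbb E_z\,b_t(z)b_t(z)^\top\big)\le d_t(\lambda).$$

*Proof.* Put $g_j=f_t(\cdot,v^j)\in L^2(Q)$. The first matrix is the Gram matrix of the functions $g_j/\sqrt m$. It has the same nonzero eigenvalues as $m^{-1}\sum_jg_j\otimes g_j$, whose mean is $T_tT_t^*$. Concavity gives the bound $\varphi(T_tT_t^*)=d_t(\lambda)$. The second claim follows in the same way, with $T_t^*T_t$. ∎

*Proof of Theorem 4.* Define $K_t$ and $J$ like $\widehat K_t$ and $\widehat J$, using the true tables. Abbreviate $d_t=d_t(\lambda)$ and $\mathcal D=\mathcal D_f(\lambda)$.

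**Step 1: noise changes the objective by a constant factor.** Let $\mathcal E$ be the event that $\|\widehat M_t-M_t\|_{\rm op}\le m\sqrt\lambda$ for all $t$. On $\mathcal E$, every vector $w$ satisfies
$$\tfrac1m\|M_t^\top w\|^2\le\tfrac2m\|\widehat M_t^\top w\|^2+2\lambda m\|w\|^2 .$$
Hence $K_t\preceq3\widehat K_t$, and by symmetry $\widehat K_t\preceq3K_t$. Writing $J^*$ for the minimum of $J$ over admissible vectors, we get
$$J(\hat c)\le9J^*\quad\text{on }\mathcal E.\tag{4}$$

**Step 2: the error telescopes.** If $u^i_t=z_t$, then $u^i\oplus_{t-1}z$ and $u^i\oplus_tz$ are the same string. Thus every admissible $c$ satisfies
$$c_t^\top b_{t-1}(z)=c_t^\top b_t(z),\qquad 1\le t\le L.$$
At the two ends, $\sqrt m\,c_0^\top b_0(z)=f(z)$ and $\sqrt m\,b_L(z)=M_L\mathbf 1/m$. Therefore
$$f(z)-\tfrac1mc_L^\top M_L\mathbf 1=\sqrt m\sum_{t=0}^{L-1}(c_t-c_{t+1})^\top b_t(z).$$
On $\mathcal E$ we also have
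$$\big|\tfrac1mc_L^\top(\widehat M_L-M_L)\mathbf 1\big|\le\sqrt{\lambda m}\,\|c_L\|.$$
Set
$$\Lambda=1+m\sum_{t=0}^{L-1}b_t(z)^\top K_t^{-1}b_t(z).$$
Clipping cannot increase the error. So Cauchy–Schwarz and (4) give
$$|\hat f(z)-f(z)|\le\sqrt{J(\hat c)\,\Lambda}\le3\sqrt{J^*\Lambda}\quad\text{on }\mathcal E.\tag{5}$$

**Step 3: bounding $\Lambda$.** Condition on $u^1,\dots,u^m$. The vectors $b_t(z),b_t(v^1),\dots,b_t(v^m)$ are then i.i.d., and
$$K_t=\sum_jb_t(v^j)b_t(v^j)^\top+\lambda mI.$$
Lemmas 9 and 10 give
$$\mathbb E\Lambda\le1+2\sum_{t=0}^{L-1}d_t\le2\mathcal D.\tag{6}$$

**Step 4: bounding $J^*$.** For $1\le t\le L$, define
$$w_t(z)=e_{z_t}\otimes\big(a_{t-1}(z),a_t(z)\big)\in\mathbb R^V\otimes\mathbb R^{2m},$$
where $e_{z_t}$ is the basis vector of the token $z_t$. Then $\|w_t(z)\|^2\le2B^2\le\lambda m$. Let $c_t^*$ attain
$$\rho_t=\min_{c\in\mathbb R^m}\Big\|w_t(z)-\sum_ic_i\,w_t(u^i)\Big\|^2+\lambda m\|c\|^2.$$
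Vectors with different tokens are orthogonal, so $c_t^*$ vanishes wherever $u^i_t\ne z_t$. Thus $c^*$ is admissible. The value of this ridge problem is
$$\rho_t=\lambda m\;w_t(z)^\top\Big(\sum_iw_t(u^i)w_t(u^i)^\top+\lambda mI\Big)^{-1}w_t(z).$$

Condition on $v^1,\dots,v^m$. The vectors $w_t(z),w_t(u^1),\dots,w_t(u^m)$ are then i.i.d. Their second moment matrix is block diagonal with $V$ blocks, each dominated by the second moment matrix of $(a_{t-1}(z),a_t(z))$. Lemma 9, monotonicity, (3) and Lemma 10 yield
$$\mathbb E\rho_t\le2\lambda V(d_{t-1}+d_t).\tag{7}$$

To evaluate $J(c^*)$, put $c_0^*=c_0$ and $R_t(c)=\sum_ic_i\,a_t(u^i)-a_t(z)$. Since $M_t^\top c/\sqrt m=\sum_ic_i\,a_t(u^i)$,
$$(c_t^*-c_{t+1}^*)^\top K_t(c_t^*-c_{t+1}^*)\le2\|R_t(c_t^*)\|^2+2\|R_t(c_{t+1}^*)\|^2+2\lambda m\big(\|c_t^*\|^2+\|c_{t+1}^*\|^2\big).$$
The row $a_0$ is the same for all texts, so $R_0(c_0)=0$. Also $\lambda m\|c_0\|^2=\lambda$, and
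$$\rho_t=\|R_{t-1}(c_t^*)\|^2+\|R_t(c_t^*)\|^2+\lambda m\|c_t^*\|^2 .$$
Summing over $t$ and adding the last term of $J$ gives $J^*\le2\lambda+4\sum_{t=1}^L\rho_t$. By (7),
$$\mathbb EJ^*\le2\lambda+16\lambda V\sum_{t=0}^Ld_t\le16\lambda V\mathcal D.\tag{8}$$

**Step 5: conclusion.** Off $\mathcal E$, the error is at most $2B$. By (5), Cauchy–Schwarz, (6) and (8),
$$\mathbb E|\hat f(z)-f(z)|\le3\sqrt{\mathbb EJ^*\cdot\mathbb E\Lambda}+2B\delta\le3\sqrt{32\lambda V}\,\mathcal D+2B\delta .$$
Finally, $3\sqrt{32}<17$. ∎

### A.2 Proof of Theorem 5

We use a standard bound. Let $E$ be an $m\times m$ matrix with independent mean-zero entries, each confined to an interval of length $2A$. Then
$$\mathbb P\big(\|E\|_{\rm op}>8A\sqrt m\big)\le e^{-3m}.\tag{9}$$
To see this, take a $1/4$-net of the unit sphere with at most $9^m$ points. The norm is at most twice the maximum of $x^\top Ey$ over pairs of net points. By Hoeffding's inequality, each of these values exceeds $4A\sqrt m$ with probability at most $e^{-8m}$. A union bound gives $81^me^{-8m}\le e^{-3m}$.

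**(a)** Let $\widehat M_t[i,j]$ be the annotator's answer. Given the $2m$ sampled texts, the entries are independent, lie in $[-1,1]$, and have means $F(u^i\oplus_tv^j)$. By (9), Theorem 4 applies with bound $1$, $\lambda=64/m$ and $\delta=(L+1)e^{-3m}$. The claim follows because $\mathcal D_F$ is nonincreasing and at least $L+1$.

**(b)** We use a truncated inverse-binomial estimator (cf. DeGroot, 1959). Put $\gamma_k=\sum_{i=1}^k1/i$. For a given splice, let $h_1,\dots,h_q$ be the answers, and let $\ell$ be the length of their initial constant run. Enter $h_1\gamma_\ell$ in the table.

Let $\pi$ be the probability that the splice wins. Then $\pi\in[\pi_0,1-\pi_0]$, where $\pi_0=1/(1+e^{2B})$, and
$$\mathbb E[h_1\gamma_\ell]=\sum_{k=1}^q\frac{\pi^k-(1-\pi)^k}{k}.$$
The infinite series equals $\log(\pi/(1-\pi))$, which is the value of $f=r-r(z^\circ)$ at the splice. Since $q\pi_0\ge\log m\ge1$, the omitted tail has absolute value at most $e^{-q\pi_0}/(q\pi_0)\le1/m$. So the matrix of biases has operator norm at most $1$.

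By (9), all tables are within $9\gamma_q\sqrt m$ of the truth, except with probability $(L+1)e^{-3m}$. Apply Theorem 4 with bound $2B$ and $\lambda=81\gamma_q^2/m$. Its condition on $\lambda$ holds because $\gamma_q\ge\log q\ge2B$.

Subtracting a constant changes each $T_t$ by rank at most one. By interlacing, it raises each $d_t$ by at most $1$, so $\mathcal D_f\le2\mathcal D_r$. The claim follows from $\gamma_q\le1+\log q$. ∎

### A.3 Proof of Proposition 3 and the Examples

The cuts $t=0$ and $t=L$ have rank at most one, so it suffices to consider inner cuts.

1. By the Eckart–Young theorem, $\sum_{j>D}s_{t,j}^2\le\eta^2$. Hence $d_t\le D+\eta^2/\lambda$.
2. Apply $u/(1+u)\le u^{p/2}$ to $u=s_{t,j}^2/\lambda$.
3. Round each $A_i(x)$ to one of $k$ equally spaced points. This gives rank at most $Hk$ and uniform error at most $HW/k$. Apply part 1 with $k=\lceil(HW^2/\lambda)^{1/3}\rceil$.
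4. Divide $[0,1]^{d_0}$ into $k^{d_0}$ cubes, and replace $g(\cdot,y)$ by a Taylor polynomial on each. This gives rank $O(k^{d_0})$ and error $O(k^{-\beta})$. Apply part 1 with $k=\lceil\lambda^{-1/(2\beta+d_0)}\rceil$. ∎

**Automata, trees and linear recurrences.** An $S$-state reward has at most $S$ distinct rows at each cut. The indicator of a leaf is a function of $x$ times a function of $y$, so a tree ensemble with $S$ leaves in total has rank at most $S$. Consider a recurrence with an $S$-dimensional state, token-dependent affine updates and an affine readout. Its output is affine in the state at the cut, so its rank is at most $S+1$.

**One-hidden-layer networks.** Let
$$f(z)=\sum_{i=1}^Ha_i\,\psi\Big(\sum_t\theta_{i,t}(z_t)\Big),$$
where $\psi$ is $1$-Lipschitz and $|a_i|,|\theta_{i,t}|\le W_0$ with $W_0\ge1$. Take $A_i(x)$ to be the prefix's part of the inner sum, rescaled to $[0,1]$. Condition 3 holds with $W=2LW_0^2$.

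**Attention.** One head, read at the last token, computes
$$\frac{\sum_te^{\kappa_t(z_t,z_L)}\,o_t(z_t)}{\sum_te^{\kappa_t(z_t,z_L)}},\qquad|\kappa_t|,|o_t|\le W_0 .$$
Fix the value of $z_L$. Let $P(x)$ be the logarithm of the prefix's part of the denominator, and let $\bar o(x)$ be the prefix's weighted mean value. Define $P'(y)$ and $\bar o'(y)$ for the suffix. With $\sigma$ the logistic function, the head equals
$$\bar o(x)\,\sigma\big(P(x)-P'(y)\big)+\bar o'(y)\,\sigma\big(P'(y)-P(x)\big).$$
Here $P(x)\in[-W_0,W_0+\log L]$. Multiply by the indicator of the value of $z_L$, which is a function of $y$, and sum over values and heads. For $H_0$ heads, condition 3 holds with $H=2VH_0$ and $W=W_0(2W_0+\log L)$.

### A.4 Proof of Corollary 7

**(a)** Take $f$ to have values $\pm1$, so that it has rank at most $S$ at every cut. Apply Theorem 4 with exact tables, $\lambda=2/m$ and $m=O(L^2S^2V/\varepsilon^2)$. The sign of $\hat f$ errs with probability at most $\mathbb E|\hat f-f|$.

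**(b)** We may assume $W\ge1$. Round every coordinate to a grid of $V=O(HW^2/\varepsilon)$ points, so that $f$ changes by at most $\varepsilon/2$. On the grid, $|f|\le B=2HW^2$, and condition 3 holds with Lipschitz constant $2W^2$. By (9), Theorem 4 applies with $\lambda=\max(64,2B^2)/m$. For polynomially large $m$, its bound is at most $\varepsilon/2$. ∎

## Appendix B. From Prediction Error to Order Consistency

*Proof of Proposition 6.* **(a)** The regret is zero if a best text is selected. Otherwise it is at most the sum of the absolute errors at the best and the selected text, hence at most the sum over all $N$ texts. Each of these has law $Q$.

**(b)** Write $G=G(r(z)-r(z'))$. The excess disagreement is the expectation of $|G|$ on the event that the predicted order is opposite to the sign of $G$. We claim that, for $\tau>0$,
$$\mathbb E\big[|G|\,\mathbf 1\{|F(z)-F(z')|\le\tau\}\big]\le2\tau.\tag{10}$$

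Fix $z'$. Let $z^+$ have the largest reward among natural texts with $F(z^+)\le F(z')+\tau$. The quantity
$$G\big(r(z^+)-r(z)\big)-G\big(r(z')-r(z)\big)$$
is nonnegative for every $z$. It is at least $|G|$ when $r(z')\le r(z)\le r(z^+)$. Its mean over $z$ is $F(z^+)-F(z')\le\tau$. So pairs with $r(z)\ge r(z')$ contribute at most $\tau$ to (10), and symmetry handles the rest.

On a misordered pair with $|F(z)-F(z')|>\tau$, the two absolute errors sum to more than $\tau$. By Markov's inequality, this has probability at most $2\varepsilon/\tau$. Taking $\tau=\sqrt\varepsilon$ completes the proof. ∎

## Appendix C. Analyzing the Limits of Annotation

### C.1 Proof of Proposition 1

Kearns and Valiant (1994) prove the following. If polynomial-size acyclic deterministic automata on $\{0,1\}^n$ are PAC learnable from random examples in polynomial time, with any polynomial-time evaluable hypotheses, then RSA can be inverted in probabilistic polynomial time. We turn a natural learner into such an algorithm.

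Let $g$ be an $S$-state automaton with values $\pm1$, and let $\mu$ be the example distribution. Take $n'\ge n+S+1/\varepsilon$. Assign to each tag $k\in\{0,1\}^{n'}$ an independent example $U(k)\sim\mu$. A prompt is $(k,U(k))$ for a uniform $k$, and a response is a uniform sign $y$. The reward is $y\,g(U(k))$. An automaton with $O(S)$ states computes it by skipping the tag.

We simulate the learner by drawing a labeled example whenever a new tag appears. This answers all requests for texts, continuations and rewards. Its best-of-2 regret equals the probability that it picks the wrong sign when offered both, because the two responses differ with probability $1/2$ and a mistake costs $2$.

To classify a new example $U$, attach a uniform tag and return the selected sign. The learner has seen only $\mathrm{poly}(n')$ tags, and at an unseen tag the assigned example is a fresh draw from $\mu$. The expected error is therefore at most $\varepsilon+\mathrm{poly}(n')2^{-n'}$. This is at most $2\varepsilon$ once $n'$ exceeds a constant depending on the learner. Fixing the tag and any tie-breaking coins at random and applying Markov's inequality gives a PAC learner. ∎

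### C.2 Proof of Theorem 8

Let $Q$ be uniform on texts $(k,k,y)$ with $k\in\{\pm1\}^n$ and $y\in\{\pm1\}$. The last token is the response. For each $g:\{\pm1\}^n\to\{\pm1\}$, define
$$r_g(k,k',y)=a\,y\,g(k)\,\mathbf 1\{k=k'\}.$$

**The spectrum.** Splice $(k,k,y)$ with $(k',k',y')$. The kernel is
$$\begin{cases}a\,y'g(k')\,\mathbf 1\{k_{\le t}=k'_{\le t}\},&0\le t\le n,\\ a\,y'g(k)\,\mathbf 1\{k_{>t-n}=k'_{>t-n}\},&n<t\le2n,\\ a\,y\,g(k),&t=2n+1.\end{cases}$$
Changing the signs of rows and columns preserves singular values. After such changes, each kernel is $a$ times the indicator that two texts lie in the same one of $J$ equally likely classes. In the three cases, $J$ equals $2^t$, $2^{2n-t}$ and $1$. The corresponding operator is $a/J$ times an orthogonal projection of rank $J$, which proves part 1.

**The error.** Choose $g$ uniformly. Each query reveals $g$ at no more than one key. After $2^{n-1}$ queries, at least half of the keys are unrevealed, and their signs remain uniform given the transcript. At each such key, the learner picks the worse response with probability $1/2$.

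At an unrevealed key, for any constant shift, the absolute errors on the two responses sum to at least
$$\big|\hat r(k,k,1)-\hat r(k,k,-1)-2a\,g(k)\big|.$$
This has conditional mean at least $2a$. Averaging over responses and keys gives error at least $a/2$, which proves part 2. ∎

## References

- D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 1987.
- A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, S. Varricchio. Learning functions represented as multiplicity automata. *JACM*, 2000.
- S. Chen, A. Klivans, R. Meka. Efficiently learning one hidden layer ReLU networks from queries. *NeurIPS*, 2021.
- A. Clark, R. Eyraud. Polynomial identification in the limit of substitutable context-free languages. *JMLR*, 2007.
- A. Daniely, E. Granot. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. *ICLR*, 2023.
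- M. DeGroot. Unbiased sequential estimation for binomial populations. *Annals of Mathematical Statistics*, 1959.
- I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostically learning multi-index models with queries. arXiv:2312.16616, 2023.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- L. Ge, B. Juba, Y. Vorobeychik. Learning linear utility functions from pairwise comparison queries. arXiv:2405.02612, 2024.
- N. Golowich, A. Liu, A. Shetty. Provably learning from modern language models via low logit rank. Preprint, 2025.
- E. Hsiung, J. Biswas, S. Chaudhuri. Automata learning from preference and equivalence queries. arXiv:2308.09301, 2023.
- D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. *JCSS*, 2012.
- M. Kearns, L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *JACM*, 1994.
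- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- J. Lee, M. Ha, S. Kim, Y. Kim, E. Lee, S. Shin, K.-S. Jun. Pointwise or pairwise: when do pairwise losses help reward learning, provably? arXiv:2609.37209, 2026.
- A. Liu, A. Moitra. Model stealing for any low-rank language model. arXiv:2411.07536, 2024.
- T. Liu et al. RRM: robust reward model training mitigates reward hacking. Preprint, 2024.
- J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 2022.
- H. Sun, Y. Shen, J.-F. Ton. Rethinking Bradley-Terry models in preference-based reward modeling: foundations, theory, and alternatives. arXiv:2411.04991, 2024.
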